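\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand\bx{\mathbf x}
\newcommand\bb{\mathbf b}
\newcommand\ba{\mathbf a}
\newcommand\bbe{\boldsymbol\beta}
\newcommand\wbe{\widehat{\boldsymbol\beta}}
\newcommand\wF{\widehat F}
\newcommand\wG{\widehat G}
\newcommand\prob{\mathbb P}
\newcommand\esp{\mathbb E}
\newcommand\real{\mathbb R}
\newcommand\ROC{\mathrm{ROC}}
\newcommand\wROC{\widehat{\mathrm{ROC}}}
\newcommand\conv{\mathrm{conv}}
\newcommand\eps{\epsilon}
\newcommand\itN{\mathcal N}
\newcommand\itC{\mathcal C}
\newcommand\itI{\mathcal I}
\newcommand\noi{\noindent}

\begin{document}

\title{Local minimax rates for ROC curves with missing biomarkers, and false positive rates below $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a biomarker that is missing at random and follows a linear model of fixed dimension, with errors independent of the covariates. The covariates have an exponential moment and are non-degenerate among the complete cases. The error law is arbitrary, and the propensity is neither modelled nor bounded below. Up to logarithmic factors, we find the local minimax error for the distribution function at every threshold and, under continuity conditions, for the whole ROC curve in supremum norm. A single convolution estimator attains both.

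Independence can improve the rate by a power of the sample size. Consider a Gaussian model with $n$ healthy subjects, $m$ expected complete cases and coefficient of determination $R^2$. A cut-off with false positive rate $p$ can be calibrated when $np^{R^2}$ and $mp^{1-R^2}$ both grow polynomially, and not when one of them decays polynomially. Hence $p$ may be almost as small as $n^{-2}$. When the regression term and the error have log-concave densities, we also give simultaneous confidence bounds that remain valid at such levels.
\end{abstract}

\section{Introduction}

A continuous biomarker $y$ is turned into a diagnostic rule by declaring a subject diseased when $y$ exceeds a cut-off. Let $F_D$ and $F_H$ be its distribution functions in the diseased and healthy populations. The sensitivity reached at the false positive rate $p$ is
$$\ROC(p)=1-F_D\left(F_H^{-1}(1-p)\right),\qquad 0<p<1,$$
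see Pepe (2003). In screening, where nearly all subjects are healthy, the relevant values of $p$ are small. They are also the hardest ones, since the empirical distribution of $n$ healthy subjects cannot distinguish between rates below $1/n$. If the curve is steep at the origin, this region may determine the error over the whole curve.

The biomarker is often missing for part of the sample, while covariates are recorded for everyone. For this situation, Bianco \textsl{et al.} (2022) proposed three estimators. Two of them weight the complete cases by the inverse of the propensity. The third assumes a regression model with independent errors and convolves the empirical distributions of the fitted values and of the residuals. These authors proved consistency, without rates, and found that with missing data the convolution estimator was usually the most accurate in their simulations. This leaves open how much the regression model is worth, and whether the convolution makes full use of it.

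Earlier theory suggests a modest answer. Estimators of this type go back to Chambers and Dunstan (1986), and were studied for missing responses by M\"uller (2009) and Sued and Yohai (2013). At a fixed threshold they converge at the root-$n$ rate under regularity conditions, as weighted estimators do, so only constants are at stake. The classical approximation of the empirical ROC curve (Hsieh and Turnbull, 1996) is also a root-$n$ result, on intervals where the slope is bounded.

In this paper, we show that the answer changes when the whole curve is considered. We work with a linear model of fixed dimension, whose covariates have an exponential moment and are non-degenerate among the complete cases. Nothing else is asked of the propensity, beyond a polylogarithmic number of complete cases.
\begin{itemize}
\item For every error distribution and every threshold, an explicit quantity gives the local minimax error for the distribution function, up to logarithmic factors. A second one does the same for the ROC curve in supremum norm, when the marker distributions are continuous, $F_H$ is strictly increasing and the curve is H\"older at its end points. One estimator attains both rates.
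\item In the Gaussian model, false positive rates can be calibrated down to $\max\{n^{-1/R^2},m^{-1/(1-R^2)}\}$ and no further, in terms of exponents. Thus, when covariates are abundant, $m$ measured biomarkers reach as far into the tail as $m^{1/(1-R^2)}$ would without them.
\item In the same model, let all sample sizes be of order $n$, let $v$ be the ratio of the diseased to the healthy variance and put $\rho=\max(R^2,1-R^2)$. The optimal rate in supremum norm has exponent $\min\{1/2,\,1/(1+\rho(v-1))\}$. Without independence the exponent is at most $\min\{1/2,\,1/v\}$, which is strictly smaller when $v>2$. With a least squares fit, the convolution estimator of Bianco \textsl{et al.} (2022) has the optimal exponent.
\item If the regression term and the error have log-concave densities, false positive rates below $1/n$ can be certified by simultaneous confidence bounds.
\end{itemize}

The idea of recombining independent components to reach beyond the record is not ours. It underlies the joint probability method for extreme sea levels (Pugh and Vassie, 1978) and the time slides of gravitational wave searches (W\k{a}s \textsl{et al.}, 2010). The closest mathematical work that we know is Huang \textsl{et al.} (2024). They study how truncating the summands alters the tail of a long i.i.d.\ sum, and deduce sample size requirements heuristically. Thresholds of a similar kind govern sums of random exponentials (Ben Arous \textsl{et al.}, 2005). Under a model for the tail, de Valk (2016) estimates probabilities below $1/n$ consistently on the logarithmic scale. Our estimator fits no tail model, and we control the ratio of the probabilities themselves.

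Section 2 defines the estimators and Section 3 states the general results. The Gaussian model is worked out in Section 4, and Section 5 contains some final comments. All proofs are in the Appendix.

\section{The estimators}

\subsection{The model and the convolution estimator}

For $i=D,H$, we have $n_i$ i.i.d.\ records $(y_{i,j},\bx_{i,j},\delta_{i,j})$, with $\bx_{i,j}\in\real^d$. The biomarker is observed only when $\delta_{i,j}=1$, and the two samples are independent. Put $N=n_D+n_H$ and $\ell=\log N$. We drop the index $i$ when dealing with one population, in which we assume
$$y=\bx^\top\bbe+\eps,\qquad \eps\ \text{independent of}\ \bx,\qquad \prob(\delta=1\mid y,\bx)=\pi(\bx). \eqno(1)$$
The intercept is included in $\eps$. Note that $\eps$ is independent of $(\bx,\delta)$. Let $F_\mu$ and $F_\eps$ be the distribution functions of $\bx^\top\bbe$ and $\eps$, so that $y$ has distribution function $F=F_\mu*F_\eps$. Write $\itC=\{j:\delta_j=1\}$, $M=|\itC|$ and $m=n\,\prob(\delta=1)$.

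Given an estimator $\wbe$, let $\wF_\mu$ be the empirical distribution function of the $n$ fitted values $\bx_j^\top\wbe$, and $\wF_\eps$ that of the $M$ residuals. The estimator of Bianco \textsl{et al.} (2022) is $\wF_\conv=\wF_\mu*\wF_\eps$. Using it in both populations gives $\wROC_\conv$.

\subsection{A version for arbitrary errors}

The accuracy needed for $\wbe$ depends on the unknown error law. For instance, if both summands are uniform, it turns out that thresholds at a distance little more than $1/m$ from the end of the support can be resolved. This is far below the error of least squares. We therefore choose $\wbe$ so that its error is hard to see in any part of the residual distribution.

For two distribution functions, define the distance
$$\Delta(G,G')=\sup_t\,\max\left\{\left|\sqrt{G(t)}-\sqrt{G'(t)}\right|,\ \left|\sqrt{1-G(t)}-\sqrt{1-G'(t)}\right|\right\}.$$
Let $\itI$ consist of the non-empty sets $\{j\in\itC:\bx_j\in A\}$, where $A$ is a closed half-space. For $I\in\itI$, let $\wG_{I,\bb}$ be the empirical distribution function of $y_j-\bx_j^\top\bb$, $j\in I$. We take a measurable choice of
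$$\wbe\in\arg\min_{\bb}\ \max_{I\in\itI}\ \sqrt{|I|}\ \Delta\left(\wG_{I,\bb},\wG_{\itC,\bb}\right). \eqno(2)$$
The criterion takes finitely many values, so the minimum is attained. Minimizing a distance from independence is an idea of Manski (1983). Comparing counts on the square root scale is related to Berk and Jones (1979) and, for adaptive location estimation, to Compton and Valiant (2025).

We also winsorize both factors. Let $G^{[\alpha]}$ equal $0$ where $G<\alpha$, equal $1$ where $G\ge1-\alpha$, and equal $G$ elsewhere. With $\alpha_1=\ell^4/n$ and $\alpha_2=\ell^4/M$, define
$$\wF=\wF_\mu^{[\alpha_1]}*\wF_\eps^{[\alpha_2]},\qquad \wROC(p)=1-\wF_D\left(\wF_H^{-1}(1-p)\right). \eqno(3)$$
If $\alpha_2\ge1/2$, $\wF$ may be any distribution function.

\subsection{Confidence bounds}

If $S_1$ and $S_2$ are the upper tail functions of two finite measures, denote by $S_1\circledast S_2$ the tail function of their convolution. This operation is symmetric, bilinear and monotone in each argument. Define
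$$h^+_\alpha(q)=\left\{\left(\sqrt q+\sqrt\alpha/2\right)^2-2\alpha\right\}_+,\qquad h^-_\alpha(q)=\left\{\left(\sqrt q-\sqrt\alpha/2\right)_+^2-4\alpha\right\}_+ .$$
Both functions are continuous, non-decreasing and zero at $q=0$. With $\wbe$ given by (2) and $J=\lceil5\ell\rceil$, put
$$T^\pm=h^\pm_{\alpha_1}(1-\wF_\mu)\circledast h^\pm_{\alpha_2}(1-\wF_\eps),\qquad T^\star=T^+\left(\frac{T^+}{T^-}\right)^J+2^{-J},$$
where $T^\star=\infty$ if $T^-=0$. The lower and upper bounds for $1-F$ are $T^-$ and $T^\star$.

\section{Optimality results}

We use the following assumptions, for some $K\ge2$.
\begin{itemize}
\item[\bf C1] $\esp\exp(\|\bx\|/K)\le2$.
\item[\bf C2] For each unit vector $\ba$ there is $z\in\real$ such that $\prob(\ba^\top\bx\le z\mid\delta=1)\ge1/K$ and $\prob(\ba^\top\bx\ge z+1/K\mid\delta=1)\ge1/K$.
\item[\bf C3] $m\ge\ell^5/K$.
\item[\bf C4] $F_D$ is continuous, $F_H$ is continuous and strictly increasing on $\real$, and $\ROC(p)+1-\ROC(1-p)\le Kp^{1/K}$ for $0<p<1$.
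\end{itemize}
For a fixed law, C2 holds for some $K$ whenever the covariates of the complete cases do not lie in a hyperplane. To see this, take small balls around $d+1$ affinely independent points of their support. The propensity may vanish on large sets, and C1 to C3 allow errors with atoms or without moments.

From now on, $c$, $C$ and $N_0$ are positive constants that depend only on $d$ and $K$, and $N\ge N_0$. The law may otherwise change with $N$.

The rates are built from
$$\psi_\nu(q)=\min\left\{q,\ 1-q,\ \sqrt{q/\nu},\ \sqrt{(1-q)/\nu}\right\},$$
the typical error of a proportion based on $\nu$ trials. Define $e=e_\mu+e_\eps$, where
$$e_\mu(t)=\int\psi_n\left(F_\mu(t-z)\right)dF_\eps(z),\qquad e_\eps(t)=\int\psi_m\left(F_\eps(t-z)\right)dF_\mu(z). \eqno(4)$$
By Jensen's inequality, $e\le2\psi_m(F)$, which is the order of the error of an empirical distribution function based on $m$ observations. However, $e$ can be much smaller. This happens when the exceedances of $t$ come from values of $\bx^\top\bbe$ and $\eps$ that are each seen in their own sample, although they are not seen together.

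For a law $P$ satisfying (1), let $\itN(P)$ be the set of laws $P'$ satisfying (1), with the same $\bbe$ and $\pi$, whose covariate and error distributions have densities between $1/2$ and $2$ with respect to those of $P$. When two populations are involved, this is required in each of them. Primes denote quantities computed under $P'$. We show in the Appendix that $e'\le6e$ on $\itN(P)$, and that our assumptions hold there with $16K$ in place of $K$.

\medskip
\noi\textbf{Theorem 3.1.} \textsl{Assume that (1) and C1 to C3 hold in one population.
\begin{itemize}
\item[a)] With probability at least $1-1/N$, \ $|\wF(t)-F(t)|\le17\,\ell^2\,e(t)$ for all $t\in\real$.
\item[b)] For every $t$ and every estimator $\widetilde F(t)$,
$$\sup_{P'\in\itN(P)}P'\left(|\widetilde F(t)-F'(t)|\ge\frac{e(t)}{8\sqrt\ell}\right)\ge\frac13 .$$
\end{itemize}}

Thus $e(t)$ is the local minimax error up to logarithms, however extreme the threshold. The estimator in b) may use $P$, and hence $\bbe$ and $\pi$, while $\wF$ uses none of them.

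For the ROC curve, let $y_D\sim F_D$ and define
$$\Gamma(a)=\sup_{0<q<1}\prob\left(|F_H(y_D)-q|\le a\,e_H(y_D)\right),\qquad \omega=\Gamma(1)+\sup_te_D(t). \eqno(5)$$
Here $\Gamma(1)$ is the largest fraction of diseased subjects whose markers cannot be ordered with respect to a given healthy quantile.

To measure the value of independence, let $\itN^\star(P)\supset\itN(P)$ contain all laws with the same propensities for which, in each population, $(\bx,y)$ has a density between $1/4$ and $4$ with respect to its law under $P$. Define $\omega^\star$ as $\omega$, with $e_i$ replaced by $\psi_{n_i}(F_i)$.

\medskip
\noi\textbf{Theorem 3.2.} \textsl{Assume that (1) and C1 to C3 hold in both populations, and that C4 holds. Then
$$c\,\ell^{-3/2}\,\omega\ \le\ \inf_{\widetilde R}\sup_{P'\in\itN(P)}\esp'\|\widetilde R-\ROC'\|_\infty\ \le\ \sup_{P'\in\itN(P)}\esp'\|\wROC-\ROC'\|_\infty\ \le\ C\,\ell^3\,\omega ,$$
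where the infimum is over all estimators and the norm is over $0<p<1$. The minimax risk over $\itN^\star(P)$ is at least $c\,\ell^{-3/2}\,\omega^\star$.}
\medskip

Confidence bounds need a further assumption. A mass $o(1/n)$ can be moved arbitrarily far to the right without being detected, so no distribution-free upper bound is informative at smaller levels; see also Mossel and Ohannessian (2015). Log-concavity removes this obstacle at a logarithmic cost.

\medskip
\noi\textbf{Theorem 3.3.} \textsl{Assume (1) and C1 to C3, and suppose that $F_\mu$ and $F_\eps$ have log-concave densities. Let $S=1-F$. With probability at least $1-1/N$, the following hold.
\begin{itemize}
\item[a)] $T^-(t)\le S(t)\le T^\star(t)$ for all $t$.
\item[b)] For all $t$ such that $S(t)>0$ and $\kappa(t)=e(t)/S(t)+m^{-1/2}\le c\,\ell^{-3}$,
$$T^\star(t)-T^-(t)\le C\,\ell^3\kappa(t)\,S(t)+N^{-3}.$$
\end{itemize}}

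Finally, a weaker upper bound holds for any regression function and any fitting method.

\medskip
\noi\textbf{Proposition 3.1.} \textsl{Replace $\bx^\top\bbe$ in (1) by an arbitrary $\mu(\bx)$, and let $\widehat\mu$ be any estimator. Fix $k,s\ge0$ with $\lambda=8(k+4\ell)\le m/200$. Compute $\wF$ from $\widehat\mu$, with $\alpha_1=\lambda/n$ and $\alpha_2=\lambda/M$. Outside an event of probability $1/N$, if $|\widehat\mu(\bx_j)-\mu(\bx_j)|\le s$ for all but $k$ subjects, then for all $t$,
$$F(t-2s)-17\sqrt\lambda\,e(t-2s)\ \le\ \wF(t)\ \le\ F(t+2s)+17\sqrt\lambda\,e(t+2s).$$}

\section{The binormal model}

In this section, $\bx$ and $\eps$ have fixed non-degenerate Gaussian distributions in both populations, and constants may depend on them. The propensities may vary with $N$, subject to C2 and C3. Put
$$R^2=\frac{\mathrm{Var}(\bx_H^\top\bbe_H)}{\mathrm{Var}(y_H)},\qquad v=\frac{\mathrm{Var}(y_D)}{\mathrm{Var}(y_H)},$$
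and assume that $R^2>0$. The estimators $\wF_\conv$ and $\wROC_\conv$ are computed by least squares with an intercept, without winsorization.

\medskip
\noi\textbf{Theorem 4.1.} \textsl{Let $p=p_N\to0$, let $a>0$ be fixed and put $\Lambda=\min\{n_H\,p^{R^2},\ m_H\,p^{1-R^2}\}$.
\begin{itemize}
\item[a)] If $\Lambda\ge N^{a}$, then $\{1-F_H(\widehat t\,)\}/p\to1$ in probability, where $\widehat t$ is any of the cut-offs
$$\wF_H^{-1}(1-p),\qquad \wF_{H,\conv}^{-1}(1-p),\qquad \inf\{t:T_H^\star(t)\le p\}.$$
\item[b)] If $\Lambda\le N^{-a}$, there are laws $P'_N\in\itN(P)$ such that no estimated cut-off has false positive rate $p\,(1+o_\prob(1))$ under both $P$ and $P'_N$.
\end{itemize}}

\noi\textbf{Theorem 4.2.} \textsl{Let $g(r)=\min\left\{\frac12,\ \frac1{1+r(v-1)}\right\}$. Then
$$\omega=N^{o(1)}\left\{n_H^{-g(R^2)}+m_H^{-g(1-R^2)}+m_D^{-1/2}\right\},\qquad \omega^\star=N^{o(1)}\left\{n_H^{-g(1)}+n_D^{-1/2}\right\}.$$
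Moreover, $\|\wROC_\conv-\ROC\|_\infty=O_\prob(\ell^{11}\omega)$.}
\medskip

For example, let all sample sizes be of order $n$ and $R^2=1/2$. False positive rates $n^{-\gamma}$ can then be calibrated for every $\gamma<2$. If $v=3$, the optimal error for the curve is $n^{-1/2+o(1)}$ with independence, and at least $n^{-1/3-o(1)}$ without it.

For the inverse probability weighted estimator, the loss occurs at the Gaussian law itself. With probability tending to one, all its estimated healthy quantiles lie below the point $t^\star$ where $1-F_H(t^\star)=1/(n_H\ell)$. Letting $p\to0$ shows that its error is at least $1-F_D(t^\star)$ minus the uniform error in estimating $F_D$. If the latter is $O_\prob(n^{-1/2})$ and $v>2$, this is $n^{-1/v+o(1)}$.

\medskip
\noi\textbf{Remark 4.1.} Theorem 4.1 a) does not depend on linearity. Suppose that $\mu(\bx)$ and $\eps$ are Gaussian, and that the condition on $\widehat\mu$ in Proposition 3.1 holds with probability tending to one for $k=N^{o(1)}$ and $s=o(\ell^{-1/2})$. The same proof then applies to the quantile of that estimator, since a shift by $2s$ changes the relevant tail probabilities by a factor $1+o(1)$.

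\section{Final comments}

With Gaussian covariates, dropping some of them leaves a model of the form (1), provided that the propensity depends only on those retained. This accounts for the stability under omitted covariates that Bianco \textsl{et al.} (2022) observed with complete data. By Theorem 4.2, dropping covariates can even improve the exponent, if it brings $R^2$ closer to $1/2$.

Our results have some limitations. The upper and lower bounds differ by logarithmic factors. The winsorization level $\ell^4$ and the criterion (2) were chosen to cover all error laws, and are not meant for small samples. The gain also depends on the distribution: if $\bbe=0$, then $e=\psi_m(F)$ and there is none. Lastly, the extrapolation relies on independence in a region where the two summands have not been observed together.

\section*{Appendix}

The function $\psi_\nu$ is concave and $1$-Lipschitz. It satisfies $q(1-q)/\sqrt\nu\le\psi_\nu(q)\le\min(q,1-q)$, and $\psi_{\nu/a}\le\sqrt a\,\psi_\nu$ for $a\ge1$. Hence
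$$\frac{F(1-F)}{\sqrt n}\le e\le2\min(F,1-F),\qquad |e(t)-e(t')|\le2|F(t)-F(t')|. \eqno(\mathrm A.1)$$
The first inequality uses $m\le n$ and the Efron--Stein inequality: the variance of $\mathbb I\{y\le t\}$ is at most the sum of its expected conditional variances given $\bx$ and given $\eps$.

\medskip
\noi\textbf{Lemma A.1.} \textsl{If $\wG$ is the empirical distribution function of $k$ i.i.d.\ observations from any $G$, then $\prob(\Delta(\wG,G)>z)\le4k\,e^{-kz^2}$.}

\noi\textsc{Proof.} By the quantile transformation, we may assume that $G$ is uniform. If $\wG(t)^{1/2}-t^{1/2}>z$ and $\wG(t)=j/k$, then $\wG(t_j)\ge j/k$ at $t_j=(\sqrt{j/k}-z)^2$. The Kullback--Leibler divergence between Bernoulli laws with means $q$ and $q'$ is at least $(\sqrt q-\sqrt{q'})^2$. By Chernoff's bound, each of these $k$ events therefore has probability at most $e^{-kz^2}$. The opposite deviation is handled with $t_j=(\sqrt{j/k}+z)^2$, $0\le j<k$, and the two deviations of $1-\wG$ by symmetry. $\square$

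\medskip
\noi\textbf{Lemma A.2.} \textsl{If $\alpha\le1/100$ and $\Delta(G,G_0)\le\sqrt\alpha/2$, then $|G^{[\alpha]}-G_0|\le3\,\psi_{1/\alpha}(G_0)$.}

\noi\textsc{Proof.} Suppose that $q=G_0(t)\le1/2$, the other case being symmetric. Then $G(t)<1-\alpha$. If $G(t)<\alpha$, the error equals $q$ and $\sqrt q\le3\sqrt\alpha/2$, so it is at most $\frac32\min(q,\sqrt{\alpha q})$. Otherwise $\sqrt q\ge\sqrt\alpha/2$, and the error is at most
$$\tfrac12\sqrt\alpha\left(2\sqrt q+\tfrac12\sqrt\alpha\right)\le\tfrac32\sqrt{\alpha q}\le3q.\qquad\square$$

\noi\textbf{Lemma A.3.} \textsl{Let $G_1$ and $G_2$ be distribution functions with $|G_1-F_\mu|\le L\psi_\nu(F_\mu)$ and $|G_2-F_\eps|\le L\psi_{\nu'}(F_\eps)$. Then $|G_1*G_2-F|\le L(1+L)\,\widetilde e$, where $\widetilde e=\widetilde e_\mu+\widetilde e_\eps$ is given by (4) with $(\nu,\nu')$ in place of $(n,m)$.}

\noi\textsc{Proof.} Write $G_1*G_2-F=(G_1-F_\mu)*F_\eps+G_1*(G_2-F_\eps)$. The first term is bounded by $L\widetilde e_\mu$. The function $\Psi=\psi_{\nu'}(F_\eps)$ is the distribution function of a signed measure with $|d\Psi|\le dF_\eps$. Since convolution commutes, the second term is bounded at $t$ by
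$$L\int\Psi(t-z)\,dG_1(z)=L\widetilde e_\eps(t)+L\int(G_1-F_\mu)(t-z)\,d\Psi(z)\le L\widetilde e_\eps(t)+L^2\widetilde e_\mu(t).\qquad\square$$

Let $G_\mu$ and $G_\eps$ be the empirical distribution functions of $\bx_j^\top\bbe$, $j\le n$, and of $\eps_j$, $j\in\itC$. The next lemma is the key step. It gives no explicit rate for $\wbe$, but shows that its error can be absorbed into the sampling error of $G_\eps$.

\medskip
\noi\textbf{Lemma A.4.} \textsl{Assume (1) and C1 to C3. With probability at least $1-1/N$, we have $m/2\le M\le2m$, and there is $s\ge0$ such that $\max_j|\bx_j^\top(\wbe-\bbe)|\le s/2$ and
$$\Delta(G_\mu,F_\mu)\le\sqrt{\alpha_1}/2,\qquad \Delta\left(G_\eps(\cdot\pm s),F_\eps\right)\le\sqrt{\alpha_2}/2. \eqno(\mathrm A.2)$$}

\noi\textsc{Proof.} Put $C_0=d+5$. Each of the following statements fails with probability $O(N^{-2})$.
\begin{itemize}
\item[i)] $m/2\le M\le2m$ and $\max_j\|\bx_j\|\le3K\ell$.
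\item[ii)] Every closed half-space $A$ with $\prob(\bx\in A\mid\delta=1)\ge1/K$ contains at least $m/(4K)$ complete cases.
\item[iii)] $n\,\Delta^2(G_\mu,F_\mu)\le C_0\ell$, and $|I|\,\Delta^2(\wG_{I,\bbe},F_\eps)\le C_0\ell$ for all $I\in\itI$.
\end{itemize}
For i), use Chernoff's bound, C3 and C1. For ii), condition on the $\delta_j$. By the Vapnik--Chervonenkis inequality (Devroye \textsl{et al.}, 1996, Chapters 12 and 13), the empirical measure of some half-space errs by more than $1/(2K)$ with probability at most $8(M+1)^{d+1}e^{-M/(128K^2)}$. For iii), use Lemma A.1, noting that the errors are i.i.d.\ given all $(\bx_j,\delta_j)$ and that $|\itI|\le(N+1)^{d+1}$.

Assume that i) to iii) hold. The criterion (2) is at most $2\sqrt{C_0\ell}$ at $\bbe$, and hence also at $\wbe$. Write $\wbe-\bbe=\eta\ba$, with $\|\ba\|=1$ and $\eta\ge0$. Take $z$ from C2 and put
$$I_-=\{j\in\itC:\ba^\top\bx_j\le z\},\qquad I_+=\{j\in\itC:\ba^\top\bx_j\ge z+1/K\},\qquad \zeta=\sqrt{4KC_0\ell/m}.$$
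By ii) and iii), $\Delta(\wG_{I_\pm,\bbe},F_\eps)\le\zeta$ and $\Delta(\wG_{I_+,\wbe},\wG_{I_-,\wbe})\le4\zeta$. The residuals equal $\eps_j-\eta\,\ba^\top\bx_j$, so
$$\wG_{I_+,\bbe}(t+\eta/K)\le\wG_{I_+,\wbe}(t-\eta z),\qquad \wG_{I_-,\wbe}(t-\eta z)\le\wG_{I_-,\bbe}(t).$$
Chaining these bounds gives
$$\sqrt{F_\eps(t+\eta/K)}\le\sqrt{F_\eps(t)}+6\zeta,\qquad \sqrt{1-F_\eps(t)}\le\sqrt{1-F_\eps(t+\eta/K)}+6\zeta .$$
In other words, $w(\eta/K)\le6\zeta$, where $w(s)=\Delta(F_\eps(\cdot+s),F_\eps)$. The function $w$ is even, and it is non-decreasing and subadditive on $[0,\infty)$. For $s=6K\ell\eta$ we get
$$w(s)\le6\zeta\,(6K^2\ell+1)\le C\ell^{3/2}/\sqrt m .$$
Together with i), iii) and the triangle inequality, this proves the lemma for large $N$. $\square$

\medskip
\noi\textsc{Proof of Theorem 3.1.} a) Work on the event of Lemma A.4, where $\alpha_1\le\alpha_2\le1/100$ by C3. Fitted values and residuals differ from their true values by at most $s/2$. Winsorization is monotone and commutes with shifts, so
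$$G_\mu^{[\alpha_1]}*\{G_\eps(\cdot-s)\}^{[\alpha_2]}\ \le\ \wF\ \le\ G_\mu^{[\alpha_1]}*\{G_\eps(\cdot+s)\}^{[\alpha_2]}. \eqno(\mathrm A.3)$$
By (A.2) and Lemma A.2, Lemma A.3 applies to both sides, with $L=3$, $\nu=n/\ell^4$ and $\nu'=M/\ell^4\ge m/(2\ell^4)$. Thus $|\wF-F|\le12\sqrt2\,\ell^2e\le17\ell^2e$.

b) Let $\tau=1/(2\sqrt\ell)$. For a distribution function $G$ and $2\le\nu\le N$, consider $G\pm\tau\psi_\nu(G)$. This is a distribution function with density $1\pm\tau f$ with respect to $G$. Here $f(z)=\esp\{\dot\psi_\nu(U)\mid G^{-1}(U)=z\}$, with $U$ uniform and $\dot\psi_\nu$ the derivative of $\psi_\nu$. We have $|f|\le1$ and
$$\int f^2\,dG\le\int_0^1\dot\psi_\nu^2=\frac2\nu+\frac{\log(\nu/2)}{2\nu}\le\frac\ell\nu .$$

We use two pairs of alternatives in $\itN(P)$. In the first, $(G,\nu)=(F_\mu,n)$ and the covariate law is multiplied by $1\pm\tau f(\bx^\top\bbe)$. This changes $F$ into $F\pm\tau e_\mu$. In the second, $(G,\nu)=(F_\eps,m)$ and the error law is multiplied by $1\pm\tau f$. This changes $F$ into $F\pm\tau e_\eps$, and an observed record has likelihood ratio $1\pm\tau\delta f(\eps)$.

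In both cases the $\chi^2$ divergence from $P$ of one record is at most $\tau^2\ell/n$. The total variation distance between the samples is then at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. By Le Cam's two-point argument, any estimator of a parameter errs by at least half the difference between its two values, with probability at least $1/3$, under $P$ or under the alternative. Since $\max(e_\mu,e_\eps)\ge e/2$, the result follows. $\square$

\medskip
\noi\textbf{Lemma A.5.} \textsl{Under C4, $\Gamma(a')\le C\ell\,(a'/a)\,\Gamma(a)+K/N$ for $0<a\le a'$.}

\noi\textsc{Proof.} By C4, $F_H(y_D)\in[N^{-K},1-N^{-K}]$ with probability at least $1-K/N$. In that case, (A.1) shows that $e_H(y_D)$ lies in one of at most $C\ell$ intervals $(2^{-k-1},2^{-k}]$. Fix $k$ and $q$. Cover $[q-a'2^{-k},q+a'2^{-k}]\cap(0,1)$ by at most $3a'/a$ intervals of length $a2^{-k}$ with midpoints in $(0,1)$. If $e_H(t)\in(2^{-k-1},2^{-k}]$ and $|F_H(t)-q|\le a'e_H(t)$, then $|F_H(t)-q'|\le a\,e_H(t)$ for one of these midpoints $q'$. A union bound concludes the proof. $\square$

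\medskip
\noi\textsc{Proof of Theorem 3.2.} By (A.1), $\sup e_D\ge1/(4\sqrt N)$, so terms of order $1/N$ are negligible compared with $\omega$.

\textsl{Stability on $\itN(P)$.} Let $P'\in\itN(P)$. Then $m'\ge m/2$, and the densities of $F_i'$ with respect to $F_i$ lie in $[1/4,4]$. Jensen's inequality for C1, and direct comparison for C2 to C4, show that the assumptions hold with $16K$. Since $\psi_n(F'_\mu)\le2\psi_n(F_\mu)$ and $\psi_{m'}(F'_\eps)\le2\sqrt2\,\psi_m(F_\eps)$, we have $e'\le6e$. Moreover, if $F_H'(t')=q$, then $|F_H(t)-F_H(t')|\le4|F'_H(t)-q|$. Therefore $\Gamma'(a)\le4\,\Gamma(24a)$.

\textsl{Upper bound.} Suppose that $|\wF_i-F_i|\le Le_i$ for $i=D,H$. Fix $q\in(0,1)$. If $t$ lies strictly between $F_H^{-1}(q)$ and $\wF_H^{-1}(q)$, then $q$ lies between $F_H(t)$ and $\wF_H(t)$, so $|F_H(t)-q|\le Le_H(t)$. As $F_D$ is continuous,
$$\|\wROC-\ROC\|_\infty\le L\sup e_D+\Gamma(L). \eqno(\mathrm A.4)$$
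Apply this under $P'$ with $L=17\ell^2$. By Theorem 3.1 a), the risk is at most $6L\sup e_D+4\Gamma(24L)+2/N$. By Lemma A.5, this is at most $C\ell^3\omega$.

\textsl{Lower bound.} We use the alternatives of Theorem 3.1 b). Every $t$ is a quantile of $F_H$, so perturbing the diseased population shows that the minimax risk is at least $c\,\tau\sup e_D$.

Next, perturb the healthy population, so that $F_H$ becomes $F_H\pm\tau e_\bullet$, where $e_\bullet$ is one of the two terms of $e_H$. Since $1-\ROC(1-q)=\prob(F_H(y_D)<q)$, the curves of these two alternatives differ at $1-q$ by at least
$$\prob\left(|F_H(y_D)-q|<\tau e_\bullet(y_D)\right).$$
Because $e_H>0$, the two events obtained in this way cover $\{|F_H(y_D)-q|\le\tau e_H(y_D)/4\}$. Hence one of the four alternatives has a curve that differs from that of $P$ by at least a quarter of the probability of this last event. The minimax risk is therefore at least $c\,\Gamma(\tau/4)$. Lemma A.5 with $a=\tau/4$ and $a'=1$ now gives the bound $c\,\ell^{-3/2}\omega$.

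For $\itN^\star(P)$, take $(G,\nu)=(F,n)$ and multiply the law of $(\bx,y)$ by $1\pm\tau f(y)$. Then $F$ becomes $F\pm\tau\psi_n(F)$. The divergence bound holds for the complete records, and hence for the observed ones. As $\psi_n(F)$ satisfies (A.1), the rest of the argument is unchanged. $\square$

\medskip
\noi\textsc{Proof of Theorem 3.3.} Work on the event of Lemma A.4, and put $\chi_\alpha(q)=\min(q,\sqrt{\alpha q})$. If $|\sqrt{q'}-\sqrt q|\le\sqrt\alpha/2$, then
$$q-5\chi_\alpha(q)\le h_\alpha^-(q')\le(q-4\alpha)_+\le(q-2\alpha)_+\le h^+_\alpha(q')\le q+2\chi_\alpha(q). \eqno(\mathrm A.5)$$
The inner inequalities are immediate. The first is trivial for $q<\alpha$, and otherwise follows from $h^-_\alpha(q')\ge q-2\sqrt{\alpha q}-3\alpha$. The last follows from $h^+_\alpha(q')\le(q+2\sqrt{\alpha q}-\alpha)_+$ and $2\sqrt{\alpha q}-\alpha\le q$.

Write $S_\mu=1-F_\mu$, $S_\eps=1-F_\eps$ and
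\begin{align*}
Q_0&=(S_\mu-4\alpha_1)_+\circledast(S_\eps-4\alpha_2)_+,\qquad Q_1=(S_\mu-2\alpha_1)_+\circledast(S_\eps-2\alpha_2)_+,\\
E&=\chi_{\alpha_1}(S_\mu)\circledast S_\eps+S_\mu\circledast\chi_{\alpha_2}(S_\eps).
\end{align*}
As in (A.3), $T^\pm$ lies between the two expressions obtained by replacing $(\wF_\mu,\wF_\eps)$ with $(G_\mu,G_\eps(\cdot-s))$ and with $(G_\mu,G_\eps(\cdot+s))$. Apply (A.2) and (A.5) to one factor at a time, using bilinearity, monotonicity and $\chi_\alpha(q)\le q$. This gives
$$S-5E\le T^-\le Q_0\le Q_1\le T^+\le S+6E. \eqno(\mathrm A.6)$$
In particular, $T^-\le Q_0\le S$.

For the upper bound, fix $t$ with $T^-(t)>0$. Let $z\mapsto a_z$ and $z\mapsto b_z$ be the affine functions determined by
$$S_\mu(a_0)=4\alpha_1,\quad S_\mu(a_1)=2\alpha_1,\quad S_\eps(b_0)=4\alpha_2,\quad S_\eps(b_1)=2\alpha_2 .$$
For a new subject, define
$$Q(z)=\prob\left(\bx^\top\bbe\le a_z,\ \eps\le b_z,\ \bx^\top\bbe+\eps>t\right),$$
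so that $Q(0)=Q_0(t)$ and $Q(1)=Q_1(t)$. The three constraints define a convex set in $(z,\bx^\top\bbe,\eps)$. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), and so $Q$, $S_\mu$ and $S_\eps$ are log-concave. Consequently,
$$Q(J+1)\le Q(1)\left\{\frac{Q(1)}{Q(0)}\right\}^J,\qquad S_\mu(a_{J+1})+S_\eps(b_{J+1})\le2(\alpha_1+\alpha_2)2^{-J}\le2^{-J}.$$
The sum of the two left-hand sides is at least $S(t)$. With (A.6), this proves a).

For b), note that $\chi_\alpha(q)=\psi_{1/\alpha}(q)$ when $q\le1/2$, and $\chi_\alpha(q)\le q\sqrt{2\alpha}$ otherwise. Hence $E\le4\ell^2\kappa S$. If $\ell^3\kappa$ is small enough, (A.6) gives $(T^+/T^-)^{J+1}\le1+C\ell^3\kappa$. The result follows from $T^-\le S$ and $2^{-J}\le N^{-3}$. $\square$

\medskip
\noi\textsc{Proof of Proposition 3.1.} By Lemma A.1 and Chernoff's bound, outside an event of probability $1/N$ we have $M\ge m/2$, $n\Delta^2(G_\mu,F_\mu)\le4\ell$ and $M\Delta^2(G_\eps,F_\eps)\le4\ell$.

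Let $G_1$ be the empirical distribution function of $\min\{\mu(\bx_j),\widehat\mu(\bx_j)+s\}$, $j\le n$. Then $\wF_\mu\le G_1(\cdot+s)$. At most $k$ values have been changed, so $\Delta(G_1,G_\mu)\le\sqrt{k/n}$, and thus $\Delta(G_1,F_\mu)\le\sqrt{\alpha_1}/2$. The same construction for the residuals gives $G_2$ with $\wF_\eps\le G_2(\cdot+s)$ and $\Delta(G_2,F_\eps)\le\sqrt{\alpha_2}/2$. Lemmas A.2 and A.3 yield the upper bound, and the lower bound is symmetric. $\square$

\medskip
\noi\textbf{Lemma A.6.} \textsl{In the model of Section 4, $|\wF_\conv-F|\le2\ell^{10}e$ on $\real$, with probability tending to one.}

\noi\textsc{Proof.} By statement ii) in the proof of Lemma A.4, the centred Gram matrix of the complete cases has all its eigenvalues above $cm$. So the least squares slope has error $O_\prob(m^{-1/2})$. With probability tending to one, $\max_j|\bx_j^\top(\wbe-\bbe)|\le s/2$ for $s=\ell^{3/2}/\sqrt m$. Since $\sqrt\Phi$ is Lipschitz, $w(s)\le Cs$, and (A.2) holds.

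Let $q=\min\{F_\eps(t),1-F_\eps(t)\}$. If $q\ge1/(m\ell)$, then (A.2) gives
$$|G_\eps(t\pm s)-F_\eps(t)|\le\sqrt{\alpha_2q}+\alpha_2/4\le\ell^5\psi_m(q).$$
By C3, $s\sqrt\ell\to0$. Hence, with probability $1-O(1/\ell)$, no $\eps_j\pm s$ with $j\in\itC$ falls in either tail of probability $1/(m\ell)$. For $q<1/(m\ell)$, the error then equals $q=\psi_m(q)$. The same argument applies to $G_\mu$, with $n$ in place of $m$. Now use (A.3) without winsorization, and Lemma A.3 with $L=\ell^5$. $\square$

\medskip
In the remaining proofs, we standardize so that $F_H=\Phi$ and both healthy summands are centred. Let $\varphi_u$ be the $N(0,u)$ density. The two terms of $e_H$ are
$$e_{r,\nu}(t)=\int\psi_\nu\left(\Phi(z/\sqrt r)\right)\varphi_{1-r}(t-z)\,dz,\qquad (r,\nu)\in\{(R^2,n_H),\ (1-R^2,m_H)\}.$$
For $1/2\le\xi\le1$, we have $\psi_\nu(\Phi(z))\le\nu^{\xi-1}e^{-\xi z^2/2}$. A Gaussian integral gives
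$$e_{r,\nu}(t)\le\nu^{\xi-1}\exp\left\{-\frac{t^2}2\cdot\frac{\xi}{r+(1-r)\xi}\right\}. \eqno(\mathrm A.7)$$

\noi\textsc{Proof of Theorem 4.1.} a) The assumption implies $p\ge N^{-2}$ and $m_H\ge N^a$. Fix $\eta\in(0,1)$ and let $t_\pm$ satisfy $1-\Phi(t_\pm)=(1\pm\eta)p$. Using (A.7) and $e^{-t^2/2}\le C(1+t)\{1-\Phi(t)\}$ for $t\ge0$, we get
$$\frac{e_{r,\nu}(t_\pm)}p\le C\sqrt\ell\,\left(\nu\,p^{\,r/(r+(1-r)\xi)}\right)^{\xi-1}.$$
For a fixed $\xi<1$ close enough to one, the term in parentheses is at least $N^{a/2}$. So $e_H(t_\pm)/p$ is bounded by a negative power of $N$. By Theorem 3.1 a), Lemma A.6 and Theorem 3.3, respectively, each of the three cut-offs lies in $[t_+,t_-]$ with probability tending to one.

b) For each $N$, choose $(r,\nu)$ with $\nu p^r\le N^{-a}$, and let $Z\sim N(0,r)$ be the corresponding summand. Define $z_0$ by $\prob(Z>z_0)=1/(\nu\ell)$. Obtain $P'_N$ by multiplying the law of $\bx$ or of $\eps$, as appropriate, by a function proportional to $1+\frac12\mathbb I\{Z>z_0\}$. Then $P_N'\in\itN(P)$, and the observed samples are within $1/\ell$ in total variation.

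Let $t=\Phi^{-1}(1-p)$. We have $rt^2\ge2(\log\nu+a\ell)(1-o(1))$ and $z_0^2/r\le2\log(\nu\ell)$, so $rt-z_0\to\infty$. Since $Z-ry$ is independent of $y$, it follows that $\prob(Z>z_0\mid y>t')\to1$ uniformly in $t'\ge t-1$. Thus every cut-off with false positive rate $p(1+o(1))$ under $P$ has rate $p(3/2+o(1))$ under $P'_N$. The total variation bound completes the proof. $\square$

\medskip
\noi\textsc{Proof of Theorem 4.2.} Assumptions C1 and C4 hold for some $K$, and $\sup e_D$ is of exact order $m_D^{-1/2}$. Let $\mathcal T=\{|t|\le C\sqrt\ell\}$, with $C$ large, and put $\gamma=1-1/v$. Uniformly on $\mathcal T$, the ratio of the densities satisfies $f_D(t)/f_H(t)=N^{o(1)}e^{\gamma t^2/2}$.

We first compare $\Gamma(1)$ with $W=\sup_{\mathcal T}e_Hf_D/f_H$. The set of $t\in\mathcal T$ where $e_H(t)\in(2^{-k-1},2^{-k}]$ and $|\Phi(t)-q|\le e_H(t)$ has $\Phi$-measure at most $2^{1-k}$, and on it $f_D/f_H\le2^{k+1}W$. Summing over $k$ as in Lemma A.5 gives $\Gamma(1)\le C\ell W+K/N$.

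Conversely, for $t\in\mathcal T$, consider $\{t':|\Phi(t')-\Phi(t)|\le e_H(t)/4\}$. By (A.1), this set has $\Phi$-measure $e_H(t)/2$, lies within a bounded distance of $t$, and is contained in $\{t':|\Phi(t')-\Phi(t)|\le e_H(t')\}$. Hence $\Gamma(1)\ge N^{-o(1)}W$.

It remains to show that
$$\sup_{t\in\mathcal T}\,e_{r,\nu}(t)\,e^{\gamma t^2/2}=N^{o(1)}\nu^{-g(r)}.$$
Let $\xi_0=\gamma r/\{1-\gamma(1-r)\}$. Then
$$1-\xi_0=\frac1{1+r(v-1)},\qquad \frac{\xi_0}{r+(1-r)\xi_0}=\gamma .$$
The upper bound follows from (A.7) with $\xi=\max(1/2,\xi_0)$. If $\xi_0\le1/2$, the lower bound follows by taking $t=0$. Otherwise, put $z_1=\sqrt{2r\log\nu}$ and $t=z_1/\{1-\gamma(1-r)\}$. Restricting the integral that defines $e_{r,\nu}$ to $[z_1,z_1+1]$, we obtain
$$e_{r,\nu}(t)\,e^{\gamma t^2/2}\ge\frac{N^{-o(1)}}\nu\exp\left\{\frac{\gamma t^2}2-\frac{(t-z_1)^2}{2(1-r)}\right\}=N^{-o(1)}\,\nu^{\xi_0-1}.$$
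This proves the formula for $\omega$. For $\omega^\star$, the same argument applies with $r=1$ and no integration. The last assertion follows from Lemma A.6, (A.4) with $L=2\ell^{10}$, and Lemma A.5. $\square$

\section*{References}
\begin{description}
\item Ben Arous, G., Bogachev, L. and Molchanov, S. (2005). Limit theorems for sums of random exponentials. \textsl{Probability Theory and Related Fields}, \textbf{132}, 579--612.
\item Berk, R. and Jones, D. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. \textsl{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, \textbf{47}, 47--59.
\item Bianco, A., Boente, G., Gonz\'alez--Manteiga, W. and P\'erez--Gonz\'alez, A. (2022). Estimators for covariate-adjusted ROC curves with missing biomarkers values. arXiv:2201.06483.
\item Chambers, R. and Dunstan, R. (1986). Estimating distribution functions from survey data. \textsl{Biometrika}, \textbf{73}, 597--604.
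\item Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\item de Valk, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. \textsl{Extremes}, \textbf{19}, 687--717.
\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \textsl{A Probabilistic Theory of Pattern Recognition}. Springer, New York.
\item Hsieh, F. and Turnbull, B. (1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. \textsl{Annals of Statistics}, \textbf{24}, 25--40.
\item Huang, Z., Lam, H. and Liu, Z. (2024). Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy. arXiv:2401.00172.
\item Manski, C. (1983). Closest empirical distribution estimation. \textsl{Econometrica}, \textbf{51}, 305--319.
\item Mossel, E. and Ohannessian, M. (2015). On the impossibility of learning the missing mass. arXiv:1503.03613.
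\item M\"uller, U. (2009). Estimating linear functionals in nonlinear regression with responses missing at random. \textsl{Annals of Statistics}, \textbf{37}, 2245--2277.
\item Pepe, M. S. (2003). \textsl{The Statistical Evaluation of Medical Tests for Classification and Prediction}. Oxford University Press, New York.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \textsl{Acta Scientiarum Mathematicarum}, \textbf{34}, 335--343.
\item Pugh, D. and Vassie, J. (1978). Extreme sea levels from tide and surge probability. \textsl{Proceedings of the 16th Conference on Coastal Engineering}, 911--930.
\item Sued, M. and Yohai, V. (2013). Robust location estimation with missing data. \textsl{Canadian Journal of Statistics}, \textbf{41}, 111--132.
\item W\k{a}s, M. \textsl{et al.} (2010). On the background estimation by time slides in a network of gravitational wave detectors. \textsl{Classical and Quantum Gravity}, \textbf{27}, 015005.
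\end{description}

\end{document}
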